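\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LN}{\bar L^N_{TV}}
\newcommand{\rtr}{\rho_{\mathrm{tr}}}
\newcommand{\rrec}{\rho_{\mathrm{rec}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title[A Sharp Noise Threshold for Finite Window Policies]{A Sharp Noise Threshold for Uniform Near Optimality of Finite Window Policies in Compact Ergodic POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Performance bounds for finite window policies that hold on every sample path require the filter to forget its prior along every sequence of actions and observations. The known explicit conditions for this are mixing conditions, which are only sufficient. We determine when the property holds, apart from one critical noise level for each sensor. We consider Partially Observable Markov Decision Processes (POMDPs) with finitely many actions and observations, a compact state space, and a transition kernel that is continuous in total variation and uniformly ergodic under open loop controls. Let the output of an arbitrary sensor be kept with probability $s<1$ and replaced by uniform noise otherwise. We prove that there is a threshold $s^*\in(0,1]$. Below it, the filter forgets exponentially fast on every sample path, and the worst case loss of the sliding window policy decays exponentially in the window length. Above it, the worst case filter error does not tend to zero, and after a binary decision is added to the model, there is a Lipschitz cost for which no window policy is uniformly near optimal. The main step shows that sample path-wise stability with no rate becomes exponential when any amount of noise is added. For finite state spaces, the threshold is determined by the spectral radii of the transient and recurrent classes along periodic sample paths. At the threshold itself, both stability and instability occur.
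\end{abstract}

\maketitle

\section{Introduction}

A controller that sees only noisy measurements of a system must in principle remember all of them. This paper asks when a fixed number of recent measurements is nearly as good, whatever has happened before.

The state $X_t$ takes values in a standard Borel space $\X$. The observation $Y_t$ and the action $U_t$ take values in sets $\Y$ and $\U$, which are finite throughout the paper. The initial state has a prior $\mu\in\mathcal P(\X)$. Given the past, $Y_t$ has law $Q(\cdot|X_t)$ and $X_{t+1}$ has law $\T(\cdot|X_t,U_t)$. We call $Q$ the channel and $\T$ the transition kernel. An admissible policy $\gamma$ selects $U_t$ as a function of $(Y_{[0,t]},U_{[0,t-1]})$. For a bounded measurable cost $c$ and $\beta\in(0,1)$, let
\[
J_\beta(\mu,\gamma)=E^\gamma_\mu\Big[\sum_{t\ge0}\beta^tc(X_t,U_t)\Big],\qquad J^*_\beta(\mu)=\inf_\gamma J_\beta(\mu,\gamma).
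\]
A window policy of length $N$ selects $U_t$ from $(Y_{[t-N,t]},U_{[t-N,t-1]})$ alone.

A channel is \emph{positive} if $Q(y|x)\ge\epsilon$ for some $\epsilon\in(0,1)$ and all $x,y$. Every channel $Q$ generates the positive channels
\begin{equation}\label{Qs}
Q_s(y|x)=sQ(y|x)+\frac{1-s}{|\Y|},\qquad 0\le s<1 .
\end{equation}
Thus each reading is replaced by uniform noise with probability $1-s$, and the controller is not told when this happens. We study how the worst case performance of window policies depends on $s$.

\section{Literature Review and Contributions}

Finite window approximations go back at least to \cite{WS}. Kara and Y\"uksel \cite{KY22,KY23} bounded their loss by filter stability terms and showed that the approximating policies can be found by Q-learning. See \cite{GMR,JK} for planning and learning results that rest on filter stability, and \cite{KY24} for a survey. Two kinds of bounds are available. Those in expectation use an averaged filter error. The uniform bound of \cite[Theorem 17]{KY22} uses the sample path-wise term
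\begin{equation}\label{L}
\LN=\sup_{z\in\mathcal P(\X)}\ \sup_{I}\ \big\|P^z(X_N\in\cdot\,|I)-P^{z^*}(X_N\in\cdot\,|I)\big\|_{TV},
\end{equation}
where $I=(y_{[0,N]},u_{[0,N-1]})$ and $z^*$ is a fixed prior.

Our starting point is the paper of Demirci, Kara and Y\"uksel \cite{DKY}. It improves the bounds in expectation through the Wasserstein metric, and it takes up the question of when $\LN\to0$. By \cite[Theorem 3]{DKY}, $\LN$ decays exponentially if $Q$ is positive and each kernel $\T(\cdot|\cdot,u)$ is mixing, that is, bounded above and below by positive multiples of one measure. This follows the Hilbert metric approach of \cite{AZ,LO}. The mixing condition takes no account of the quality of the sensor, and it fails in simple models such as the machine repair problem simulated in \cite{DKY}.

Filter stability without mixing has mostly been studied in expectation or along typical observation sequences \cite{CL,DFMP,MY}. The phase transitions in \cite{RvH} also concern typical observations, in infinite dimensional models. Closest to our analysis is the work of Champagnat and Villemonais. In \cite{CV16} they characterize uniform exponential forgetting for a time homogeneous killed process, by a Doeblin condition together with a comparison of survival probabilities over all horizons. Time inhomogeneous sufficient conditions of this form are given in \cite{CV18,BCG}. A related question for functions of Markov chains, the continuity of their conditional probabilities, is studied in \cite{BV}. To our knowledge, no earlier result describes how (\ref{L}) depends on the channel.

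\medskip
\noindent{\bf Contributions.}
\begin{itemize}
\item[(i)] [A Sharp Threshold] Let $\X$ be compact, and let $\T$ be continuous in total variation and open loop ergodic. Then along (\ref{Qs}), $\LN$ decays exponentially below a threshold $s^*\in(0,1]$ and stays bounded away from zero above it (Theorem \ref{threshold}). Ergodicity is necessary for stability, and all three conditions hold whenever the Wasserstein bound of \cite[Corollary 1]{DKY} tends to zero. It is the accurate sensors that fail.
\item[(ii)] [Noise Creates a Rate] Under the same conditions, a positive channel that is stable at any rate becomes exponentially stable after an arbitrarily small, strictly positive garbling (Theorem \ref{improve}). This is the main technical result.
\item[(iii)] [Necessary and Sufficient Conditions] For positive channels, we give a finite horizon condition that is equivalent to exponential stability on any standard Borel space (Proposition \ref{criterion}). For finite ergodic models, one spectral quantity decides stability for almost every channel (Theorem \ref{finite}).
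\item[(iv)] [Performance] Below the threshold, the worst case loss of the sliding window policy is at most $C\|c\|_\infty r^N/(1-\beta)$, with $C$ and $r<1$ independent of $c$ and $\beta$. Above it, once a binary decision is added to the model, a single Lipschitz cost defeats all window policies (Theorem \ref{loss}).
\end{itemize}
The negative results concern the worst sample path, which may be very unlikely. They are consistent with the bounds in expectation in \cite{KY23,DKY}.

\section{Notation and Preliminaries}

We use $\|\mu-\mu'\|_{TV}=\sup_{|f|\le1}|\mu(f)-\mu'(f)|$, and $\|f\|$ is the supremum norm of a function. Kernels act on measures from the right and on functions from the left. We write $T_u=\T(\cdot|\cdot,u)$.

\subsection{The finite window model}\label{window}
We recall the construction in \cite{KY23,DKY}. Fix $N\ge1$. For a window $I=(y_{[0,N]},u_{[0,N-1]})$ and a prior $z$ at its start, let $\psi(z,I)=P^z(X_N\in\cdot\,|I)$. The pair $(z,I)$ is the state of a fully observed decision process equivalent to the POMDP. Let $J^*_\beta(z,I)$ be its optimal cost and $J_\beta(z,I;\phi)$ the cost of a window policy $\phi$, both counted from the end of the window.

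The approximate model freezes $z$ at $z^*$. Its value function solves
\begin{equation}\label{bellman}
J^N(I)=\min_{u\in\U}\Big\{\int c(x,u)\,\psi(z^*,I)(dx)+\beta\sum_yP^{z^*}(y|I,u)J^N(I\cdot(u,y))\Big\},
\end{equation}
where $I\cdot(u,y)$ is the next window. Let $\phi^N$ be any minimizing selector. The \emph{uniform loss} of a window policy $\phi$ of length $N$ is
\[
\Delta(\phi)=\sup_{z,I}\big[J_\beta(z,I;\phi)-J^*_\beta(z,I)\big].
\]

\subsection{Ergodicity, forgetting and likelihood ratios}

\begin{definition}
The kernel $\T$ is \emph{open loop ergodic} if there are $C_0<\infty$ and $\tau\in(0,1)$ such that
\begin{equation}\label{erg}
\|\delta_xT_{u_1}\cdots T_{u_n}-\delta_{x'}T_{u_1}\cdots T_{u_n}\|_{TV}\le C_0\tau^n
\end{equation}
for all $n$, all $x,x'$ and all $u_1,\dots,u_n$.
\end{definition}

The Dobrushin coefficient of a Markov kernel $P$ is $\delta(P)=\inf_{x,x'}(P(x,\cdot)\wedge P(x',\cdot))(\X)$. The kernel contracts total variation distances by the factor $1-\delta(P)$. Hence (\ref{erg}) holds if and only if, for some $m$, all products of $m$ kernels $T_u$ have a positive Dobrushin coefficient.

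Let $Q\ge\epsilon$ be a positive channel. A \emph{letter} is a pair $\ell=(u,y)$, and a \emph{word} is a finite sequence $w=\ell_1\cdots\ell_n$ of letters. Define
\[
M_\ell(x,dx')=T_u(x,dx')Q(y|x'),\quad M_w=M_{\ell_1}\cdots M_{\ell_n},\quad h_w=M_w1,\quad \bar M_w(x,\cdot)=\frac{M_w(x,\cdot)}{h_w(x)}.
\]
Thus $h_w(x)$ is the likelihood of $w$ from the state $x$, and $\bar M_w(x,\cdot)$ is the resulting filter. If $T_w$ is the product of the kernels $T_u$ along $w$, then $\epsilon^nT_w\le M_w\le T_w$. Put
\[
d_N=\max_{|w|=N}\sup_{x,x'}\|\bar M_w(x,\cdot)-\bar M_w(x',\cdot)\|_{TV},\qquad
R_N=\max_{|w|=N}\frac{\sup h_w}{\inf h_w}.
\]
Since $h_v\inf h_w\le h_{vw}\le h_v\sup h_w$, the sequence $R_N$ is submultiplicative. So the limit
\[
\chi(Q)=\lim_{N\to\infty}\frac1N\log R_N\ge0
\]
exists. It is the largest exponential rate at which a sample path can discriminate between two initial states. We call $Q$ \emph{stable} if $d_N\to0$, and \emph{exponentially stable} if $d_N\le Cr^N$ for some $C$ and $r<1$.

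\begin{lemma}\label{basic}
Let $Q\ge\epsilon$ be a positive channel.
\begin{enumerate}[label=(\alph*)]
\item Two filters whose last $n$ updates use the same letters are at distance at most $d_n$. The sequence $d_N$ is nonincreasing, and $d_N/2\le\LN\le d_N$ for every $z^*$.
\item If $G$ is a stochastic matrix on $\Y$ with positive entries, then $R_N(QG)\le R_N(Q)$.
\item $R_N\le\prod_{n<N}(1+d_n/(2\epsilon))$. Consequently $\inf_Nd_N\ge2\epsilon(e^{\chi(Q)}-1)$.
\item If $Q$ is stable, then $\chi(Q)=0$ and $\T$ is open loop ergodic.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Updating any belief along $w$ gives a mixture of the measures $\bar M_w(x,\cdot)$, and Dirac priors give these measures themselves.

(b) Each likelihood $h_w$ for $QG$ is a nonnegative combination of likelihoods for $Q$ of words of the same length.

(c) We have $h_{v\ell}=h_v\cdot\bar M_vh_\ell$. The function $\bar M_vh_\ell$ is at least $\epsilon$ and has oscillation at most $d_{|v|}/2$. This gives the product bound, and the second claim follows from the monotonicity of $d_N$.

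(d) The first claim follows from (c). Choose $m$ with $d_m\le1$. For $|w|=m$ we have $T_w\ge M_w\ge\epsilon^m\bar M_w$, so $\delta(T_w)\ge\epsilon^m/2$.
\end{proof}

\section{Main Results}

\subsection{A threshold for sample path-wise filter stability}

\begin{assumption}\label{A}
\noindent
\begin{enumerate}[label=(\roman*)]
\item $\X$ is a compact metric space, and $x\mapsto\T(\cdot|x,u)$ is continuous in total variation for each $u$.
\item $\T$ is open loop ergodic.
\end{enumerate}
\end{assumption}

Part (i) consists of the first two conditions in \cite[Assumption 1]{DKY}, and it holds for every finite model. Without part (ii), no positive channel is stable, by Lemma \ref{basic}(d). We assume no continuity of the channel.

\begin{theorem}\label{threshold}
Let Assumption \ref{A} hold, and let $Q$ be any channel. There is $s^*\in(0,1]$ such that the channels $Q_s$ have the following properties, for every $z^*$.
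\begin{enumerate}[label=(\roman*)]
\item If $0\le s<s^*$, then $\LN\le Cr^N$ for some $C<\infty$ and $r<1$.
\item If $s^*<s<1$, then $\inf_N\LN>0$.
\item Suppose $s^*<1$. Then $\sum_N\LN=\infty$ at $s=s^*$, and for $s<s^*$,
\[
\liminf_{N\to\infty}(\LN)^{1/N}\ge\exp\Big(-\frac{2|\Y|}{1-s^*}(s^*-s)\Big).
\]
\end{enumerate}
\end{theorem}

So there is no interval of noise levels with slow forgetting. By (iii), the memory length of the filter diverges at least as fast as a multiple of $1/(s^*-s)$ when $s\uparrow s^*<1$. The theorem rests on the following result.

\begin{theorem}\label{improve}
Let Assumption \ref{A} hold, and let $Q$ be a positive channel with $\chi(Q)=0$, for instance a stable one. Then $Q_s$ is exponentially stable for every $s\in[0,1)$. More generally, $QG$ is exponentially stable for every stochastic matrix $G$ on $\Y$ with positive entries.
\end{theorem}

For finite $\X$ the threshold can be identified. Under (\ref{erg}), the matrix $M_w$ of a nonempty word has exactly one closed communicating class $C_w$, since two such classes would violate (\ref{erg}) along the powers of $w$. Let $\rrec(w)$ and $\rtr(w)$ be the spectral radii of the restrictions of $M_w$ to $C_w$ and to $\X\setminus C_w$, with $\rtr(w)=0$ if $C_w=\X$. Define
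\[
\lambda(Q)=\sup_{|w|\ge1}\Big(\frac{\rtr(w)}{\rrec(w)}\Big)^{1/|w|}.
\]

\begin{theorem}\label{finite}
Let $\X$ be finite, $\T$ open loop ergodic and $Q$ positive.
\begin{enumerate}[label=(\roman*)]
\item $Q$ is exponentially stable if and only if $\lambda(Q)<1$.
\item $\chi(Q)>0$ if and only if $\lambda(Q)>1$, and in this case $Q$ is not stable.
\item For fixed $\T$, the positive channels with $\lambda=1$ form a set of Lebesgue measure zero.
\end{enumerate}
In particular, along any family (\ref{Qs}), $\lambda(Q_s)-1$ has the sign of $s-s^*$.
\end{theorem}

These three theorems are proved in Section \ref{proofs}.

\subsection{Uniform performance loss of sliding window policies}

A converse needs a decision to be made, and $\U$ may be a single point. We therefore define the \emph{augmented model} by the action set $\U\times\{-1,1\}$, where the second coordinate does not affect the transitions. It has the same $d_N$ as the original model.

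\begin{theorem}\label{loss}
In the setting of Theorem \ref{threshold}, let the channel be $Q_s$.
\begin{enumerate}[label=(\roman*)]
\item If $s<s^*$, there are $C<\infty$ and $r<1$ such that for all $N\ge1$, all $z^*$, all bounded measurable $c$ and all $\beta\in(0,1)$,
\[
\Delta(\phi^N)\le\frac{C\|c\|_\infty}{1-\beta}\,r^N .
\]
The same holds in the augmented model.
\item If $s^*<s<1$, the augmented model has a Lipschitz cost for which $\Delta(\phi)\ge1$ for every $\beta$ and every window policy $\phi$ of any length, randomized or not.
\end{enumerate}
\end{theorem}

We first bound the oscillation of $J^N$ independently of $N$ and $\beta$.

\begin{lemma}\label{span}
Let $Q\ge\epsilon$ and $\sum_nd_n<\infty$. Put $p_n=\max(\epsilon,1-d_n/2)$ and $C_1=\sum_nd_n/\prod_np_n$. Then $C_1<\infty$ and $\max J^N-\min J^N\le C_1\|c\|_\infty$.
\end{lemma}

\begin{proof}
Finiteness of $C_1$ follows from $p_n\ge\epsilon$ and $\sum_n(1-p_n)<\infty$. For $0\le n\le N$, let $v_n$ be the maximum of $|J^N(I)-J^N(I')|$ over windows that share their last $n$ letters. Let $v_{N+1}=0$.

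For such windows the beliefs differ by at most $d_n$. Under a common action, the next observations can therefore be coupled to agree with probability at least $p_n$. When they agree, the next windows share $n+1$ letters if $n<N$, and they coincide if $n=N$. So (\ref{bellman}) gives
\[
v_n\le\|c\|_\infty d_n+p_nv_{n+1}+(1-p_n)v_0 .
\]
Equivalently, $v_0-v_{n+1}\le(v_0-v_n+\|c\|_\infty d_n)/p_n$. Iterating from $n=0$ to $N$ gives $v_0\le C_1\|c\|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{loss}]
(i) By Lemmas \ref{basic} and \ref{span}, replacing $z^*$ by $z$ changes the expression in braces in (\ref{bellman}) by at most $\eta=(1+C_1/2)\|c\|_\infty d_N$, for every $u$. Regard $J^N$ as a function of $(z,I)$. It is then moved by at most $\eta$ by the true Bellman operator, and also by the true evaluation operator of $\phi^N$. Both operators are $\beta$-contractions, so their fixed points lie within $\eta/(1-\beta)$ of $J^N$. Hence $\Delta(\phi^N)\le2\eta/(1-\beta)$, and Theorem \ref{threshold}(i) applies.

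(ii) Since $\inf_Nd_N>0$, there are words $w_j$ with $|w_j|\to\infty$ and states $x_j,x_j'$ such that $\bar M_{w_j}(x_j,\cdot)$ and $\bar M_{w_j}(x_j',\cdot)$ stay a positive distance apart. By Assumption \ref{A}(i), the set of measures $zT_u$ is relatively compact in total variation. So is the set of their Bayes updates, because $Q_s$ is positive. Along a subsequence, the two filters thus converge to distinct limits. Choose a Lipschitz function $f$ whose integrals against the limits are $2$ and $-2$.

Fix $N$. Take $j$ large, keep the last $N$ letters of $w_j$, and absorb the earlier ones into the prior. This gives a window $I$ and priors $z,z'$ with $\psi(z,I)(f)\ge1$ and $\psi(z',I)(f)\le-1$. Let $c(x,(u,v))=vf(x)$. The first sign $v$ chosen by $\phi$ has the same law under both priors. Under one of them, it is the worse sign with probability at least $1/2$. Correcting this sign, and otherwise acting as $\phi$ would have acted, lowers the expected cost by at least $1$.
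\end{proof}

\section{Sharp Conditions for the Filter Stability Term}\label{proofs}

\subsection{A finite horizon criterion}

Consider the inequality
\begin{equation}\label{H}
\big(M_w(x,\cdot)-LM_w(x',\cdot)\big)^+(\X)\le\sigma\,h_w(x')\qquad\text{for all }x,x'\text{ and }|w|=n .
\end{equation}
The mixing condition of \cite{DKY} implies the case $n=1$, $\sigma=0$.

\begin{proposition}\label{criterion}
Let $\X$ be standard Borel and $Q\ge\epsilon$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $Q$ is exponentially stable.
\item $\sum_Nd_N<\infty$.
\item $\T$ is open loop ergodic and $R:=\sup_NR_N<\infty$.
\item Inequality (\ref{H}) holds for some $n\ge1$, $L\ge1$ and $\sigma<1$.
\end{enumerate}
In this case (\ref{H}) holds for every $n$ with $L=R$ and $\sigma=Rd_n/2$.
\end{proposition}

The equivalence of (a), (b) and (c) is a controlled version of \cite[Theorem 2.1]{CV16}, and the proof that (c) implies (a) is the argument of \cite{DG,CV18,BCG}. Condition (d) is the one we need, because it involves a single horizon.

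\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by Lemma \ref{basic}.

Assume (c). Choose $m$ with $C_0\tau^m\le1$, and let $w=v_1\cdots v_j$ with $|v_i|=m$. Put $\varphi_i=h_{v_{i+1}\cdots v_j}$. Then $\bar M_w=P_1\cdots P_j$ for the Markov kernels
\[
P_i(x,dx')=\frac{M_{v_i}(x,dx')\varphi_i(x')}{\varphi_{i-1}(x)}\ge\frac{\epsilon^m}{R}T_{v_i}(x,dx').
\]
Hence $d_N\le2(1-\epsilon^m/(2R))^{\lfloor N/m\rfloor}$, which is (a). Moreover,
\[
M_w(x,\cdot)-RM_w(x',\cdot)\le h_w(x)\big(\bar M_w(x,\cdot)-\bar M_w(x',\cdot)\big)
\]
for every word $w$. This proves the last assertion, and with (a) it proves (d).

Assume (d). Summing (\ref{H}) over the observations in $w$ gives $(T_w(x,\cdot)-LT_w(x',\cdot))^+(\X)\le\sigma$. So $\delta(T_w)\ge(1-\sigma)/L$, and $\T$ is open loop ergodic. For any word $v$, (\ref{H}) also gives
\[
h_{wv}(x)\le Lh_{wv}(x')+\sigma h_w(x')\sup h_v\le(L+\sigma R_{|v|})\,h_{wv}(x').
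\]
Thus $R_{N+n}\le L+\sigma R_N$, and (c) follows.
\end{proof}

\begin{lemma}\label{perturb}
Let $Q,Q'$ be positive channels with $e^{-\eta}Q\le Q'\le e^\eta Q$. Then $R_N(Q')\le e^{2\eta N}R_N(Q)$. If $Q$ satisfies (\ref{H}) with $(n,L,\sigma)$, then $Q'$ satisfies it with $(n,e^{2\eta n}L,e^{2\eta n}\sigma)$.
\end{lemma}

\begin{proof}
Both claims follow from $e^{-\eta|w|}M_w\le M_w'\le e^{\eta|w|}M_w$.
\end{proof}

\begin{lemma}\label{singular}
Let Assumption \ref{A}(i) hold and let $Q$ be positive. Suppose there is $n\ge1$ such that, for all $x,x'$ and $|w|=n$, the part of $M_w(x,\cdot)$ that is singular with respect to $M_w(x',\cdot)$ has mass less than $h_w(x')$. Then $Q$ is exponentially stable.
\end{lemma}

\begin{proof}
Divide the left side of (\ref{H}) by $h_w(x')$. The quotient is continuous in $(w,x,x')$ and decreases, as $L\to\infty$, to a limit less than $1$. By compactness, its maximum is less than $1$ for some $L$.
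\end{proof}

\subsection{Exponential stability after adding noise}

We now prove Theorem \ref{improve}. The singular part in Lemma \ref{singular} is carried by state paths that never enter the region reachable from $x'$. By ergodicity, these paths are exponentially unlikely before the observations are seen. We show that no sequence of noisy observations can restore their weight. If one did, then $\chi(Q)=0$ would force the hidden pattern of replaced readings to have nearly the same posterior law on these paths as on all paths. But a long run of replaced readings gives no evidence in favor of these paths, so such runs must be much rarer on them.

Fix $s\in(0,1)$. In this subsection $M_w$, $h_w$ and $R_N$ refer to $Q$, so $\log R_N=o(N)$. Let $\epsilon\in(0,1)$ be a lower bound for $Q_s$.

By Assumption \ref{A}(i), all measures $T_u(x,\cdot)$ have densities with respect to one probability measure $\nu$, and these densities form a compact subset of $L^1(\nu)$. Let $\mathcal A=\{a\in L^\infty(\nu):0\le a\le1\}$. In the weak$^*$ topology this is a compact metrizable space. For a sequence $\omega=(u_t,y_t,a_t)_{t\in\mathbb Z}$ in $\U\times\Y\times\mathcal A$, define the operators
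\[
T_t=T_{u_t},\qquad K_tf=T_t\big(Q_s(y_t|\cdot)f\big),\qquad A_tf=K_t(a_tf),\qquad B_tf=T_t(a_tf).
\]
Write $K_{i,j}=K_{i+1}\cdots K_j$, and similarly for $T$, $A$ and $B$. If the $a_t$ are indicators, then $A$ and $B$ count only the state paths that stay in the corresponding sets. Bounded weak$^*$ convergent sequences converge uniformly on compact subsets of $L^1(\nu)$. Therefore $(\omega,f)\mapsto A_tf$ and $(\omega,f)\mapsto B_tf$ are continuous, with $f$ and the values in $C(\X)$. It follows that
\[
\Omega=\{\omega:\ \|B_{i,j}1\|\le C_0\tau^{j-i}\text{ for all }i<j\}
\]
is compact. It is invariant under the shift $\Theta$. Define
\[
F_n(\omega)=\log\|A_{0,n}1\|-\log\min_\X K_{0,n}1 .
\]
This is a continuous function with values in $[-\infty,n\log(1/\epsilon)]$, and $F_{n+m}\le F_n+F_m\circ\Theta^n$.

\begin{proposition}\label{tube}
Under the hypotheses of Theorem \ref{improve}, $\max_\Omega F_n<0$ for some $n\ge1$.
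\end{proposition}

\begin{proof}
Suppose instead that for every $N$ there is $\omega^N\in\Omega$ with $F_N(\omega^N)\ge0$.

\smallskip
\noindent\emph{Step 1: A minimal stationary counterexample.}
Let $\mathcal M$ be the set of shift invariant probability measures $\mu$ on $\Omega$ with $\int F_n\,d\mu\ge0$ for all $n$. Each of these integrals is upper semicontinuous in $\mu$, so $\mathcal M$ is compact.

To see that it is nonempty we use the averaging argument behind semi-uniform ergodic theorems \cite{SS}. Cut $[0,N]$ into blocks of length $n$ and two shorter end pieces, in each of the $n$ possible ways. Subadditivity gives
\[
0\le nF_N(\omega^N)\le2n^2\log(1/\epsilon)+\sum_{t=0}^{N-n}F_n(\Theta^t\omega^N).
\]
Every limit point of $N^{-1}\sum_{t<N}\delta_{\Theta^t\omega^N}$ is invariant, and it is unchanged if the last $n-1$ atoms are dropped. By upper semicontinuity it belongs to $\mathcal M$.

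Choose $\mu\in\mathcal M$ that minimizes the continuous functional $\int\nu(a_0)\,d\mu$, and let $\omega$ have law $\mu$. By superadditivity,
\[
\Lambda:=\lim_n\frac1nE\log\min K_{0,n}1=\sup_n\frac1nE\log\min K_{0,n}1\in[\log\epsilon,0].
\]
Lemma \ref{basic}(b) then gives
\begin{equation}\label{Kbound}
E\log\|K_{0,n}1\|\le n\Lambda+\log R_n .
\end{equation}
The sequence $E\log\|A_{0,n}1\|$ is subadditive. Hence an invariant law on $\Omega$ with the same $(u_t,y_t)_t$ marginal as $\mu$ belongs to $\mathcal M$ if and only if
\begin{equation}\label{member}
E\log\|A_{0,n}1\|\ge n\Lambda\quad\text{for all }n.
\end{equation}

\smallskip
\noindent\emph{Step 2: Stationary forward and backward solutions.}
Fix $N$. By (\ref{member}), $\|A_{0,N}1\|>0$ almost surely. Let $x$ be the first point of a fixed dense sequence in $\X$ with $A_{0,N}1(x)\ge\|A_{0,N}1\|/2$. For $0\le t<N$ put
\[
g_t=\frac{A_{t,N}1}{\|A_{t+1,N}1\|},\qquad \zeta_t=\frac{\delta_xA_{0,t}}{A_{0,t}1(x)} .
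\]
Then $\zeta_t$ lies in the weakly compact set $\mathcal P(\X)$. The function $g_t$ lies in the closure of $\{T_uf:u\in\U,\ 0\le f\le1\}$, which is compact in $C(\X)$ by the Arzel\`a--Ascoli theorem. For $0\le t\le N-2$,
\begin{equation}\label{relations}
A_{t+1}g_{t+1}=\|g_{t+1}\|\,g_t,\qquad\zeta_tA_{t+1}=\zeta_t(A_{t+1}1)\,\zeta_{t+1}.
\end{equation}
Also, $\prod_{t<N}\|g_t\|=\|A_{0,N}1\|$ and $\prod_{t<N}\zeta_t(A_{t+1}1)=A_{0,N}1(x)$.

Give $(g_t,\zeta_t)$ a fixed value in these compact sets at all other times. Shift the sequence $(\omega_t,g_t,\zeta_t)_t$ by an independent uniform time in $\{0,\dots,N-1\}$, and take a subsequential limit in law as $N\to\infty$. The limit is a stationary process, which we again denote by $(\omega_t,g_t,\zeta_t)_{t\in\mathbb Z}$, and $\omega$ still has law $\mu$. The relations (\ref{relations}) define closed sets, so they hold for all $t$ almost surely. By (\ref{member}) and upper semicontinuity,
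\[
E\log\|g_0\|\ge\Lambda,\qquad E\log\zeta_0(A_11)\ge\Lambda .
\]
In particular, $b_t:=\|g_t\|$ and $\zeta_t(A_{t+1}1)$ are almost surely positive. The functions $f_t=g_t/b_t$ satisfy
\[
f_t\ge0,\qquad\|f_t\|=1,\qquad A_{t,t+n}f_{t+n}=b_t\cdots b_{t+n-1}f_t .
\]
Define $D_{t,n}=\log\|K_{t,t+n}1\|-\log(b_t\cdots b_{t+n-1})$. The last identity and (\ref{Kbound}) give
\begin{equation}\label{D}
D_{t,n}\ge0,\qquad ED_{t,n}\le\log R_n=o(n).
\end{equation}

\smallskip
\noindent\emph{Step 3: The two solutions overlap.}
Replace $a_t$ by $a_t'=a_t1_{\{f_t>0\}}$. The new sequence $\omega'$ is stationary and lies in $\Omega$. Its operators satisfy $A_t'f_t=A_tf_t$, so $\|A'_{0,n}1\|\ge b_0\cdots b_{n-1}$. By (\ref{member}), the law of $\omega'$ belongs to $\mathcal M$. Minimality of $\mu$ now forces $a_t'=a_t$ in $L^\infty(\nu)$, almost surely. By (\ref{relations}), $\zeta_t$ is absolutely continuous with respect to $a_t\,d\nu$. Therefore
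\begin{equation}\label{overlap}
\zeta_t(f_t)>0\quad\text{almost surely.}
\end{equation}

\smallskip
\noindent\emph{Step 4: Likelihoods on the support of the open loop law.}
By (\ref{erg}), the limit $\pi_t=\lim_n\delta_xT_{t-n,t}$ exists in total variation and does not depend on $x$. It satisfies $\pi_tT_{t+1}=\pi_{t+1}$ and
\begin{equation}\label{pi}
\|zT_{t,t+k}-\pi_{t+k}\|_{TV}\le C_0\tau^k\quad\text{for all }z\in\mathcal P(\X).
\end{equation}
Let $S_t$ be the topological support of $\pi_t$. The function $T_{t+1}(\cdot,S_{t+1})$ is continuous and equals one $\pi_t$-almost everywhere. So it equals one on $S_t$.

Cover $\X$ by finitely many open sets $O_j$ such that $\|T_u(x,\cdot)-T_u(x',\cdot)\|_{TV}\le\epsilon^4/2$ for all $u$ and all $x,x'\in O_j$. Let
\[
\xi_t=\tfrac12\min\{\pi_t(O_j):\pi_t(O_j)>0\}.
\]
This is a stationary sequence of positive random variables.

For a horizon $N$, put $H_t=K_{t,N}1$ and $m_t=\max_{S_t}H_t$. Then $\epsilon^N\le m_0\le m_1\le\dots\le m_N=1$. Call $t\in\{0,\dots,N-1\}$ \emph{good} if $m_t\ge\epsilon^4m_{t+1}$. At most $N/4$ of these times are not good. Let $t$ be good, and let $O_j$ contain a maximizer of $H_t$ on $S_t$. Then $\pi_t(O_j)>0$, and on $O_j\cap S_t$ we have $H_t\ge m_t-\epsilon^4m_{t+1}/2\ge m_t/2$. Thus
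\begin{equation}\label{good}
\pi_t(H_t)\ge\xi_tm_t\quad\text{for every good }t.
\end{equation}

\smallskip
\noindent\emph{Step 5: Two posterior laws for the replaced readings.}
Write $K_t=K_t^0+K_t^1$, where
\[
K_t^0=sM_{(u_t,y_t)},\qquad K_t^1=qT_t,\qquad q=(1-s)/|\Y| .
\]
The index $1$ means that the reading was replaced. Let $A_t^if=K_t^i(a_tf)$. For $e\in\{0,1\}^N$ put $K^e=K_1^{e_1}\cdots K_N^{e_N}$ and $A^e=A_1^{e_1}\cdots A_N^{e_N}$. Define two random probability measures on $\{0,1\}^N$ by
\[
P(e)=\frac{\pi_0K^e1}{\pi_0K_{0,N}1},\qquad P'(e)=\frac{\zeta_0A^ef_N}{\zeta_0A_{0,N}f_N},
\]
and let $\mathcal H_N=\sum_eP'(e)\log(P'(e)/P(e))$ be their relative entropy.

Since $T_u=\sum_yM_{(u,y)}$, the function $K^e1$ is a nonnegative combination of the functions $h_w$ with $|w|=N$. Hence $\zeta_0A^ef_N\le\|K^e1\|\le R_N\,\pi_0K^e1$, and
\[
0\le\mathcal H_N\le\log R_N+D_{0,N}-\log\zeta_0(f_0).
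\]
By (\ref{D}) and (\ref{overlap}),
\begin{equation}\label{entropy}
\mathcal H_N/N\to0\quad\text{in probability.}
\end{equation}

\smallskip
\noindent\emph{Step 6: Runs of replaced readings distinguish the two laws.}
Fix $k$, and for $0\le t<N-k$ let $E_t=\{e_{t+1}=\dots=e_{t+k}=1\}$. By Step 2 and the definition of $\Omega$,
\begin{equation}\label{upper}
P'(E_t)=\frac{q^k\,\zeta_tB_{t,t+k}f_{t+k}}{\zeta_tA_{t,t+k}f_{t+k}}\le\frac{q^k}{\|K_{t,t+k}1\|}\cdot\frac{C_0\tau^ke^{D_{t,k}}}{\zeta_t(f_t)} .
\end{equation}
Given $e_1,\dots,e_t$, let $z$ be the normalization of $\pi_0K_1^{e_1}\cdots K_t^{e_t}$. It is carried by $S_t$, so $zT_{t,t+k}$ and $zK_{t,t+k}$ are carried by $S_{t+k}$. If $t+k$ is good, then (\ref{pi}) and (\ref{good}) give
\begin{equation}\label{lower}
P(E_t|e_1,\dots,e_t)=\frac{q^k\,zT_{t,t+k}H_{t+k}}{zK_{t,t+k}H_{t+k}}\ge\frac{q^k}{\|K_{t,t+k}1\|}\big(\xi_{t+k}-C_0\tau^k\big).
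\end{equation}

By (\ref{D}), $\tau^ke^{D_{0,k}}\to0$ in probability as $k\to\infty$. Using (\ref{overlap}) and stationarity, we can choose a constant $\eta>0$ and then $k$ such that each of the events
\[
\Gamma_t=\Big\{\xi_{t+k}-C_0\tau^k\Big(1+\frac{e^{D_{t,k}}}{\zeta_t(f_t)}\Big)\ge\eta\Big\}
\]
has probability at least $3/4$. These choices do not depend on $N$. By Markov's inequality, with probability at least $1/2$ at most $N/2$ of the events $\Gamma_0,\dots,\Gamma_{N-1}$ fail. In that case there are at least $N/4-k$ times $t<N-k$ such that $\Gamma_t$ holds and $t+k$ is good. At each such time, (\ref{upper}), (\ref{lower}) and $\|K_{t,t+k}1\|\le1$ give
\begin{equation}\label{gap}
P(E_t|e_1,\dots,e_t)-P'(E_t)\ge q^k\eta\quad\text{for all }e_1,\dots,e_t .
\end{equation}

By the chain rule, $\mathcal H_N=\sum_{j=1}^NI_j$. Here $I_j\ge0$ is the $P'$-average of the relative entropy between the two conditional laws of $e_j$ given $e_1,\dots,e_{j-1}$. When (\ref{gap}) holds, the inequalities of Pinsker and Jensen yield
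\[
I_{t+1}+\dots+I_{t+k}\ge2E_{P'}\Big[\big(P(E_t|e_1,\dots,e_t)-P'(E_t|e_1,\dots,e_t)\big)^2\Big]\ge2q^{2k}\eta^2 .
\]
Each $I_j$ occurs in at most $k$ of these sums. So for every $N$, with probability at least $1/2$,
\[
k\mathcal H_N\ge2q^{2k}\eta^2(N/4-k).
\]
This contradicts (\ref{entropy}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{improve}]
The channel $Q_0$ has $R_N=1$, so it is exponentially stable by Proposition \ref{criterion}. Let $0<s<1$, and take $n$ from Proposition \ref{tube}. Fix $x'$ and a word $(u_1,y_1)\cdots(u_n,y_n)$. For $1\le t\le n$, let $Z_t$ be the set where the $\nu$-density of $\delta_{x'}T_{0,t}$ vanishes, and put $a_t=1_{Z_t}$. At all other times put $a_t=0$ and choose the letters arbitrarily.

For $0\le i<j\le n$ we have $(\delta_{x'}T_{0,i})T_{i,j}(Z_j)=0$. Hence (\ref{erg}) gives $B_{i,j}1\le T_{i,j}(\cdot,Z_j)\le C_0\tau^{j-i}$. For all other $i<j$ we have $B_{i,j}=0$. So $\omega\in\Omega$.

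The measures $\delta_{x'}K_{0,n}$ and $\delta_{x'}T_{0,n}$ are equivalent. Thus the singular part of $\delta_xK_{0,n}$ with respect to $\delta_{x'}K_{0,n}$ has mass $K_{0,n}(x,Z_n)$. For $1\le t<n$, the function $T_{t+1}(\cdot,Z_{t+1})$ vanishes $\nu$-almost everywhere outside $Z_t$. So almost every path that ends in $Z_n$ lies in $Z_t$ at all times $1\le t\le n$, and
\[
K_{0,n}(x,Z_n)=A_{0,n}1(x)\le e^{F_n(\omega)}K_{0,n}1(x')<K_{0,n}1(x').
\]
By Lemma \ref{singular}, $Q_s$ is exponentially stable.

Finally, let $G$ have positive entries. For $s$ close to one, $G=sG'+(1-s)/|\Y|$ with $G'$ stochastic and positive. Then $QG=(QG')_s$, and $\chi(QG')=0$ by Lemma \ref{basic}(b). The first part applies to $QG'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
Let $s^*=\sup\{s\in[0,1):\chi(Q_s)=0\}$. The channel $Q_0$ is exponentially stable. By Proposition \ref{criterion} and Lemma \ref{perturb}, the set of $s$ for which $Q_s$ is exponentially stable is open in $[0,1)$. Hence $s^*>0$.

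If $s<s^*$, choose $s'\in(s,1)$ with $\chi(Q_{s'})=0$. Since $Q_s=(Q_{s'})_{s/s'}$, Theorem \ref{improve} gives (i). If $s^*<s<1$, then $\chi(Q_s)>0$, and Lemma \ref{basic} gives (ii).

Let $s^*<1$. By openness, $Q_{s^*}$ is not exponentially stable. So $\sum_Nd_N(Q_{s^*})=\infty$ by Proposition \ref{criterion}. For $s<s^*$, Lemma \ref{perturb} applies to $Q_s$ and $Q_{s^*}$ with $\eta=|\Y|(s^*-s)/(1-s^*)$. Let $R=\sup_NR_N(Q_s)$. Then for every $n$, the channel $Q_{s^*}$ satisfies (\ref{H}) with $\sigma=e^{2\eta n}R\,d_n(Q_s)/2$. This number must be at least one, which proves (iii). Lemma \ref{perturb} also gives $\chi(Q_{s^*})\le2\eta$, and letting $s\uparrow s^*$ shows that $\chi(Q_{s^*})=0$.
\end{proof}

\subsection{Finite state spaces and periodic sample paths}

Theorem \ref{finite} reduces a supremum over all sample paths to periodic ones, in the spirit of the Berger--Wang formula \cite{BW}. That formula does not apply directly, since we must compare two matrix products along the same word.

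\begin{proof}[Proof of Theorem \ref{finite}]
\emph{Necessity.} Fix $w$ and $x'\in C_w$. By the Perron--Frobenius theorem, $h_{w^j}(x')\le C\rrec(w)^j$. For each $j\ge1$, some state $x$ has $M_w^j(x,\X\setminus C_w)\ge\rtr(w)^j$, whereas $M_w^j(x',\X\setminus C_w)=0$. Therefore
\[
R_{j|w|}\ge\frac1C\Big(\frac{\rtr(w)}{\rrec(w)}\Big)^j,\qquad R_{j|w|}\,d_{j|w|}\ge\frac1C\Big(\frac{\rtr(w)}{\rrec(w)}\Big)^j .
\]
By the first inequality, $\lambda>1$ implies $\chi>0$. If $d_N=O(r^N)$ with $r<1$, then $R_N$ is bounded, and the second inequality gives $\lambda\le r$.

\smallskip
\noindent\emph{Sufficiency.} Suppose $\lambda\le\theta$ for some $\theta\in(0,1]$. We show that $\chi=0$, and that $Q$ is exponentially stable if $\theta<1$. Let $p\in(0,\epsilon]$ be a lower bound for the positive entries of the matrices $M_\ell$. Constants $C$ below depend only on the model and $\theta$. For $S\subset\X$, let $Sw$ be the set of states reachable from $S$ along $w$.

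Form a graph whose vertices are the pairs $(x,S)$ with $S\ne\emptyset$ and $x\notin S$. There is an edge with label $\ell$ and weight $M_\ell(x,x_1)$ from $(x,S)$ to the vertex $(x_1,S\ell)$ whenever this weight is positive. Let $V$ be the number of vertices.

Suppose a path with a nonempty label $w$ leads from $(x,S)$ to $(x_1,Sw)$ within one strongly connected component. A path with some label $v$, $|v|\le V$, leads back. Then $Swv=S$, so $C_{wv}\subset S$ and $x\notin C_{wv}$. Hence
\[
p^VM_w(x,x_1)\le M_{wv}(x,x)\le\rtr(wv)\le\theta^{|w|}\rrec(wv)\le\theta^{|w|}\max_Sh_w .
\]
So for every path within one component, including the empty path,
\begin{equation}\label{component}
M_w(x,x_1)\le p^{-V}\theta^{|w|}\max_Sh_w .
\end{equation}

Call $(S,w)$ \emph{$k$-narrow} if $1\le|Sv|\le k$ for every prefix $v$ of $w$, including the empty one. Let $R_n^{(k)}$ be the maximum of $\max_Sh_w/\min_Sh_w$ over $k$-narrow pairs with $|w|\le n$. We claim that if $(\{x'\},w)$ is $k$-narrow and $|w|=n$, then for all $x$,
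\begin{equation}\label{escape}
M_w(x,\X\setminus\{x'\}w)\le\sigma_n^{(k)}h_w(x'),\qquad\sigma_n^{(k)}:=C(n+1)^V\theta^n\big(R_n^{(k)}\big)^V .
\end{equation}
The left side vanishes if $x=x'$. Otherwise it is the total weight of the paths with label $w$ from $(x,\{x'\})$. Each path changes component fewer than $V$ times. There are at most $C(n+1)^V$ choices for the times and endpoints of these changes and for the last vertex. Fix one choice. It splits $w$ into at most $V$ words $w_i$, separated by single letters. Let $S_i$ be the set reachable from $x'$ at the start of $w_i$. By (\ref{component}), the paths with this choice have total weight at most $C\theta^n\prod_i\max_{S_i}h_{w_i}$. On the other hand, $h_w(x')\ge\epsilon^V\prod_i\min_{S_i}h_{w_i}$. Each $(S_i,w_i)$ is $k$-narrow, so (\ref{escape}) follows.

We now show by induction on $k$ that $\log R_n^{(k)}=o(n)$. Clearly $R_n^{(1)}=1$. Let $(S,wv)$ be $k$-narrow with $|w|=n$, and let $x,x'\in S$. If $M_w(x,\X\setminus\{x'\}w)>0$, then at every time up to $n$ the set reachable from $x'$ is strictly smaller than the set reachable from $S$. So $(\{x'\},w)$ is $(k-1)$-narrow, and in all cases $M_w(x,\X\setminus\{x'\}w)\le\sigma_n^{(k-1)}h_w(x')$. On $\{x'\}w$ we have $M_w(x,\cdot)\le p^{-n}M_w(x',\cdot)$. Thus
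\[
h_{wv}(x)\le p^{-n}h_{wv}(x')+\sigma_n^{(k-1)}h_w(x')\max_{Sw}h_v\le\big(p^{-n}+\sigma_n^{(k-1)}R^{(k)}_{|v|}\big)h_{wv}(x').
\]
Words shorter than $n$ have likelihood ratios at most $p^{-n}$, so $R^{(k)}_{N+n}\le p^{-n}+\sigma_n^{(k-1)}R_N^{(k)}$. Consequently
\[
\limsup_{N\to\infty}\big(R_N^{(k)}\big)^{1/N}\le\max\big(1,\sigma_n^{(k-1)}\big)^{1/n}.
\]
By the induction hypothesis, the right side tends to one as $n\to\infty$.

The case $k=|\X|$ gives $\chi=0$. If $\theta<1$, it also gives $\sigma_n^{(|\X|)}\to0$. Then (\ref{escape}) implies (\ref{H}) with $L=p^{-n}$ and $\sigma<1$ for large $n$. Together with Lemma \ref{basic}(d), this proves (i) and (ii).

By (i), (ii) and Theorem \ref{improve}, the Borel set $\{\lambda=1\}$ meets each ray from the uniform channel in at most one point. Integration in polar coordinates gives (iii). The last assertion follows from (i), (ii) and the proof of Theorem \ref{threshold}.
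\end{proof}

\begin{remark}
In the setting of Theorem \ref{finite}, the failure for $\lambda>1$ also occurs along actual histories from one known prior $\mu$ of full support. Take $w$ with $\rtr(w)>\rrec(w)$, and let $W$ be the restriction of $M_w$ to $Z=\X\setminus C_w$. The Jordan form gives $\|W^j\|\asymp j^m\rtr(w)^j$ for some $m\ge0$. Decomposing by the time of entry into $C_w$, we get $\mu M_w^j(\X)\asymp\mu M_w^j(Z)\asymp\|W^j\|$. So the belief after $w^j$ gives $Z$ a mass bounded away from zero. On the other hand, $\mu T_w^i(Z)\to0$. Hence there are words $v_i$ after which the mass of $Z$ tends to zero, and for fixed $j$ the same is true after $v_iw^j$. The histories $w^j$ and $v_iw^j$ have positive probability under their action sequences, and they share their last $j|w|$ letters.
\end{remark}

\section{Examples}

\subsection{Finite State Space: An Explicit Threshold}

\begin{example}\label{machine}
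Consider the machine repair problem of \cite[Section 8]{DKY}. State $0$ is broken, state $1$ is working, and action $1$ is repair. For $\theta,\kappa\in(0,1)$,
\[
T_0=\begin{pmatrix}1&0\\ \theta&1-\theta\end{pmatrix},\qquad T_1=\begin{pmatrix}1-\kappa&\kappa\\0&1\end{pmatrix}.
\]
The sensor reports the wrong state with probability $\epsilon\in(0,1/2]$. A word that contains both actions has a positive matrix. Every other word has a triangular matrix. With $m=\max(1-\theta,1-\kappa)$, this gives
\[
\lambda=m\,\frac{1-\epsilon}{\epsilon}.
\]
So $\LN$ decays exponentially if and only if $\epsilon>m/(1+m)$, and it stays bounded away from zero if $\epsilon<m/(1+m)$. The mixing condition fails for all parameter values.

The two cases simulated in \cite{DKY} are $(\epsilon,\kappa,\theta)=(0.3,0.3,0.3)$ and $(0.2,0.4,0.4)$. They have $\lambda=49/30$ and $\lambda=12/5$. Thus $\LN$ does not tend to zero in either case, although \cite{DKY} shows that the expected error decays exponentially in both.
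\end{example}

\subsection{Uncountable State Space: Stability for Every Positive Channel}

\begin{example}
Let $\X=[0,1]$, $\U=\{0,1\}$ and $X_{t+1}=(X_t+U_t+W_t)/3$, where the $W_t$ are independent and uniform on $[0,1]$. Assumption \ref{A}(i) holds. No product of the kernels is mixing, because the support of $X_n$ depends on $X_0$.

Given the actions, $X_n$ equals $3^{-n}X_0+\sum_{j=1}^n3^{-j}W_{n-j}$ plus a constant. The sum has a positive density in the interior of its range. To leave the support reached from $x'$, the process started at $x$ needs this sum to be within $3^{-n}$ of a given endpoint. This forces each $W_{n-j}$ into an interval of length $3^{j-n}$. So the singular part in Lemma \ref{singular} has mass at most $3^{-n(n-1)/2}$, which is less than $\epsilon^n$ for large $n$. Every positive channel is therefore exponentially stable, and $s^*=1$ for every sensor.
\end{example}

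\subsection{Both Behaviors Occur at the Threshold}

\begin{example}
In Example \ref{machine}, remove the repair action and let $(1-\theta)(1-\epsilon)=\epsilon$, so that $\lambda=1$. Along any word, the products $b_t=\prod_{i\le t}(1-\theta)Q(y_i|1)/Q(y_i|0)$ are nonincreasing. Hence
\[
\bar M_w(1,\{1\})=\frac{b_N}{b_N+\theta\sum_{t=0}^{N-1}b_t}\le\frac1{1+\theta N},
\]
with equality if all observations equal $1$. Since $\bar M_w(0,\{1\})=0$, we get $d_N=2/(1+\theta N)$. The critical channel is stable.
\end{example}

\begin{example}
Let $\X=\{1,2,3\}$ and $\U=\Y=\{0,1\}$, with $Q(1|1)=Q(1|2)=1/3$, $Q(1|3)=2/3$ and
\[
T_0=\begin{pmatrix}1&0&0\\3/4&1/4&0\\1/2&0&1/2\end{pmatrix},\qquad
T_1=\begin{pmatrix}1/2&1/2&0\\1/2&0&1/2\\1/4&0&3/4\end{pmatrix}.
\]
Both first columns are positive, so (\ref{erg}) holds. A word containing action $1$ has an irreducible matrix. The remaining words are triangular and give $\lambda=1$. Thus $Q$ is the critical channel, at $s^*=1/3$, for the noiseless sensor that detects state $3$.

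Let all observations equal $1$. Up to a scalar, action $1$ followed by $m$ copies of action $0$ has the matrix
\[
G(m)=\begin{pmatrix}1-4^{-m}/2&4^{-m}/2&0\\(1+m)/2&0&1\\(1+3m)/4&0&3/2\end{pmatrix}.
\]
For $m\ge1$ its row sums lie in $[1,3m]$. Fix $k\in\mathbb N$, and put $m_j=kj^2$, $\Pi_n=G(m_n)\cdots G(m_1)$ and $\eta=\sum_{j\ge1}4^{-m_j}\prod_{i<j}3m_i$. By induction on $n$, the first row of $\Pi_n$ has its sum in $[1,1+\eta]$, and $\Pi_n(1,3)\le\eta$. Also $\Pi_n(3,3)\ge(3/2)^n$, and the third row has sum at most
\[
(3/2)^n\Big(1+(1+\eta)\sum_{j\ge1}m_j(2/3)^j\Big)=(3/2)^n\big(1+30k(1+\eta)\big).
\]
The filters started from states $3$ and $1$ thus differ on $\{3\}$ by at least $(1+30k(1+\eta))^{-1}-\eta$ for every $n$. Since $k\eta\to0$ as $k\to\infty$, this is positive for large $k$. The critical channel is not stable. In particular, Theorem \ref{improve} does not extend to $s=1$.
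\end{example}

\section{Implications on Learning}

Consider Q-learning with the window as the state. During exploration the actions are independent and identically distributed with full support, and the step size is $1/(1+\text{number of visits})$. Suppose that the cost is bounded and continuous, the channel is positive, the hidden state is positive Harris recurrent under exploration, and every pair of window and action is visited infinitely often. Then the iterates converge almost surely to the optimal Q-function of the model in Section \ref{window}, with $z^*$ the invariant law of the hidden state (\cite{KY23}; see also \cite[Section 7]{DKY}).

\begin{corollary}
Let Assumption \ref{A} hold, let $c$ be continuous, and let the channel be $Q_s$ with $s<s^*$. Then the iterates converge almost surely, and any policy that is greedy for their limit satisfies the bound of Theorem \ref{loss}(i).
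\end{corollary}

\begin{proof}
Averaging (\ref{erg}) over the actions shows that the hidden state is uniformly ergodic under exploration. Each letter has conditional probability bounded below given the past, so every pair is visited infinitely often. Theorem \ref{loss}(i) holds for every $z^*$ and every minimizing selector.
\end{proof}

Above the threshold, Theorem \ref{loss}(ii) rules out such a guarantee in the augmented model for every algorithm that returns a window policy.

\section{Conclusion}

For compact, open loop ergodic models with total variation continuous transitions and finitely many actions and observations, sample path-wise filter stability is governed by a single noise threshold for each sensor. Below it, sliding windows are uniformly near optimal at an exponential rate and can be learned. Above it, no window length controls the worst case filter error. For finite state spaces, periodic sample paths determine the threshold. We have not characterized stability at the threshold itself, where both outcomes are possible, and our proof of sharpness does not cover kernels that are only weakly continuous.

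\begin{thebibliography}{99}

\bibitem{AZ} R.~Atar and O.~Zeitouni. Exponential stability for nonlinear filtering. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 33:697--725, 1997.

\bibitem{BCG} V.~Bansaye, B.~Cloez, and P.~Gabriel. Ergodic behavior of non-conservative semigroups via generalized Doeblin's conditions. \emph{Acta Appl. Math.}, 166:29--72, 2020.

\bibitem{BW} M.~A. Berger and Y.~Wang. Bounded semigroups of matrices. \emph{Linear Algebra Appl.}, 166:21--27, 1992.

\bibitem{BV} S.~Berghout and E.~Verbitskiy. On regularity of functions of Markov chains. arXiv:2101.00608, 2021.

\bibitem{CV16} N.~Champagnat and D.~Villemonais. Exponential convergence to quasi-stationary distribution and $Q$-process. \emph{Probab. Theory Related Fields}, 164:243--283, 2016.

\bibitem{CV18} N.~Champagnat and D.~Villemonais. Uniform convergence of penalized time-inhomogeneous Markov processes. \emph{ESAIM Probab. Stat.}, 22:129--162, 2018.

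\bibitem{CL} P.~Chigansky and R.~Liptser. Stability of nonlinear filters in nonmixing case. \emph{Ann. Appl. Probab.}, 14:2038--2056, 2004.

\bibitem{DG} P.~Del Moral and A.~Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 37:155--194, 2001.

\bibitem{DKY} Y.~E. Demirci, A.~D. Kara, and S.~Y\"uksel. Refined bounds on near optimality finite window policies in POMDPs and their reinforcement learning. arXiv:2409.04351, 2024.

\bibitem{DFMP} R.~Douc, G.~Fort, E.~Moulines, and P.~Priouret. Forgetting the initial distribution for hidden Markov models. \emph{Stochastic Process. Appl.}, 119:1235--1256, 2009.

\bibitem{GMR} N.~Golowich, A.~Moitra, and D.~Rohatgi. Planning and learning in partially observable systems via filter stability. In \emph{Proc. 55th ACM Symposium on Theory of Computing}, 2023.

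\bibitem{JK} P.~Jordan and M.~Kamgarpour. Model-based learning of near-optimal finite-window policies in POMDPs. arXiv:2604.01024, 2026.

\bibitem{KY22} A.~D. Kara and S.~Y\"uksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. \emph{J. Mach. Learn. Res.}, 23(11):1--46, 2022.

\bibitem{KY23} A.~D. Kara and S.~Y\"uksel. Convergence of finite memory Q-learning for POMDPs and near optimality of learned policies under filter stability. \emph{Math. Oper. Res.}, 48:2066--2093, 2023.

\bibitem{KY24} A.~D. Kara and S.~Y\"uksel. Partially observed optimal stochastic control: Regularity, optimality, approximations, and learning. arXiv:2412.06735, 2024.

\bibitem{LO} F.~Le Gland and N.~Oudjane. Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. \emph{Ann. Appl. Probab.}, 14:144--187, 2004.

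\bibitem{MY} C.~McDonald and S.~Y\"uksel. Exponential filter stability via Dobrushin's coefficient. \emph{Electron. Commun. Probab.}, 25, 2020.

\bibitem{RvH} P.~Rebeschini and R.~van Handel. Phase transitions in nonlinear filtering. \emph{Electron. J. Probab.}, 20, 2015.

\bibitem{SS} R.~Sturman and J.~Stark. Semi-uniform ergodic theorems and applications to forced systems. \emph{Nonlinearity}, 13:113--143, 2000.

\bibitem{WS} C.~C. White III and W.~T. Scherer. Finite-memory suboptimal design for partially observed Markov decision processes. \emph{Oper. Res.}, 42:439--455, 1994.

\end{thebibliography}

\end{document}
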